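# One Walk Tells Two Graphs Apart

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the main theorem of Wang and Cho on *random walk with unifying memory* (RUM) networks: if the Reconstruction Conjecture holds, long enough walks distinguish non-isomorphic connected graphs. Here we prove it without the conjecture, in a few lines. We walk through every edge of whichever graph has more edges, and observe that the other graph cannot produce the same record. The proof covers node labels, graphs of different sizes, and every walk length $l\ge 2m$, where $m$ is the larger number of edges. It needs no cover-time estimate and no reconstruction algorithm. As supplements, we show that one network of width one serves for all graphs over a countable label set, and that $O(n\log^2 n)$ steps suffice on $n$ nodes.

## 1 Introduction: Distinguishing graphs by walks

Message-passing networks cannot separate graphs on which the Weisfeiler–Lehman (WL) test fails [2]. RUM [1] avoids this limit by reading random walks. It records the labels along a walk and the times at which the walk revisits a node, and then averages a learned function of that record. Theorem 4 of [1] states that this distinguishes all connected graphs. The existing routes to such a statement carry one or more of the following costs.

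**A conjecture.** The argument in [1] enumerates the three-node graphs and then inducts on the number of nodes. The inductive step invokes the Reconstruction Conjecture [3].

**Cover times.** Unconditional results for related models [5, 6] let the walk run until it is likely to have seen the whole graph. This requires estimates for Markov chains, and uniform walks of cubic length in the worst case.

**Decoding.** The arguments of [4, 5] recover the graph from its records, which is more than telling two graphs apart requires.

**Main contributions: A single witness is enough.** The output of RUM is a sum over *all* walks, each with positive weight. It is therefore enough to exhibit one record that occurs in one graph and not in the other, however unlikely that record is. Comparing edge counts tells us which graph to take it from. This proves the theorem (Theorem 3), and the complete proof is Appendix A.1. Corollary 3.1 and Theorem 5 are additions that this proof does not use.

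| Argument | Walk length | Relies on |
|---|---|---|
| Wang and Cho [1] | unspecified | Reconstruction Conjecture, induction |
| Micali and Zhu [4] | up to $2(m+1)$ | a reconstruction algorithm |
| Kim et al. [5] | beyond the edge cover time | cover times, decoding |
| Chen et al. [6] | at least $4n^3$ | cover times, adjacency in the record |
| **Theorem 3** | at least $2m$ | one walk and an edge count |

*Table 1: Routes to separation, for graphs with at most $n$ nodes and $m$ edges. The models and guarantees differ (§2).*

## 2 Related works: what a walk reveals

**Anonymous walks.** Micali and Zhu ([4], Table 1) introduced anonymous experiments. They reconstruct a ball with $m$ edges around the starting node from the distributions of experiments of length up to $2(m+1)$. The idea that an anonymous walk spells out the subgraph it traverses belongs to that work, as does the scale $2m$.

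**Walk-based networks.** The closest results are those of Kim et al. and Chen et al. Kim et al. ([5], Table 1) show that an anonymized walk covering all edges records the graph, and deduce universal approximation in probability. Chen et al. ([6], Table 1) separate non-isomorphic graphs by an expectation over covering walks. Their records also list the adjacencies among visited nodes, which RUM does not see. Our proof is a reduction of this covering-walk argument, from which the probabilistic estimate and the decoder have been removed. Tichelman et al. [7] obtain universality with walks of length $n$, but their model has at least two layers and passes information between walks.

**Tools for the supplements.** Corollary 3.1 follows Amir et al. [8] in using an analytic activation with generic weights to separate measures. Theorem 5 adapts the counting method of Lovász [9] and Müller [10] for edge reconstruction. It combines that method with the greedy spanner of Althöfer et al. [11] and a halving argument familiar from learning theory.

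## 3 Architecture: a weighted sum over records

**Walks.** Graphs are finite and simple, and each node $v$ has a label $\mathbf X_v\in\mathbb R^D$. Isomorphisms must preserve labels; constant labels give the unlabelled case. An $l$-step walk is a sequence $w=(w_0,\dots,w_l)$ in which consecutive nodes are adjacent. Sampled backwards from its last node, it has probability

$$p(w)=\prod_{i=1}^{l}\frac1{\deg w_i}>0. \tag{1}$$

Sampling forwards, with or without normalizing at the last node, changes (1) by a positive factor that depends only on the graph and the two endpoints. None of our proofs is affected.

**Records.** The semantic sequence of $w$ is $\omega_x(w)=(\mathbf X_{w_0},\dots,\mathbf X_{w_l})$. Its anonymous experiment $\omega_u(w)=(u_0,\dots,u_l)$ numbers the nodes in order of first appearance. We call $\omega(w)=(\omega_x(w),\omega_u(w))$ the *record* of $w$. Two $l$-step walks $w,w'$, possibly in different graphs, have the same record exactly when

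$$\mathbf X_{w_i}=\mathbf X_{w'_i}\quad\text{and}\quad \bigl(w_i=w_j\iff w'_i=w'_j\bigr)\qquad\text{for all } i,j. \tag{2}$$

**Output.** RUM applies $h=f(\phi_x(\omega_x),\phi_u(\omega_u))$ to each record, averages over the walks that end at each node, and sums over the nodes. Thus

$$\Psi(G)=\sum_{w}p(w)\,h(\omega(w))=\sum_r\mu_G(r)\,h(r), \tag{3}$$

where $w$ ranges over the $l$-step walks of $G$, and $\mu_G(r)$ is the total weight of those with record $r$. One output coordinate will suffice, so we take $h$ to be real-valued.

## 4 Theory: one record as a witness

### 4.1 RUM separates connected graphs unconditionally

We use the hypotheses of [1], keeping only the part of the first that we need.

**Assumption 1.** The encoders $\phi_x,\phi_u$ are injective, and $f$ is universal. In particular, $h$ can be chosen to approximate any prescribed values on a finite set of records arbitrarily well.

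**Assumption 2.** Graphs are connected, unweighted and undirected. They have at least one edge, so that the random walk is defined.

**Theorem 3 (RUM separates non-isomorphic graphs).** *Under Assumptions 1 and 2, let $G$ and $H$ be non-isomorphic graphs with at most $m$ edges each. For every $l\ge 2m$, some RUM network with $l$-step walks has $\Psi(G)\ne\Psi(H)$.*

The idea of the proof (Appendix A.1) is that reproducing the record of a walk through all of $G$ places a copy of $G$ inside $H$. If $H$ has no edges to spare, that copy is all of $H$. For example, $\omega_u=(0,1,2,0,3)$ traverses a triangle with a pendant edge, and no other connected graph with at most four edges produces it.

The same witness gives an explicit network that does not depend on the pair of graphs and does not need Assumption 1. Take two linear recurrent units of width one and an exponential neuron:

$$\phi_x=\sum_{i=0}^l\lambda^{l-i}\langle a,\mathbf X_{w_i}\rangle,\qquad \phi_u=b\sum_{i=0}^l\lambda^{l-i}u_i,\qquad f(y,z)=e^{y+z}. \tag{4}$$

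**Corollary 3.1 (One network for all graphs).** *Fix a countable set of labels, such as $\mathbb Q^D$. For almost every $(\lambda,a,b)\in\mathbb R^{D+2}$, the following holds for all $l$ at once. The function $h$ given by (4) is injective on $l$-step records, and $\Psi$ separates all non-isomorphic graphs that satisfy Assumption 2 and have at most $l/2$ edges.*

The proof is in Appendix A.2.

**Remark 4 (The weights must be chosen).** The argument in [1] infers from injectivity that equal outputs give equal distributions of records. Injectivity alone does not imply this. Take a single edge labelled $0,3$ and a single edge labelled $1,2$. The label of the last node is an injective function of the four records that occur, yet it gives $\Psi=3$ on both graphs. So "can distinguish" has to refer to a choice of weights. By Corollary 3.1, almost every choice in (4) works.

### 4.2 Walks need not cover the edges

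On large dense graphs, much shorter walks suffice if we use the weights (1) rather than only their positivity.

**Theorem 5 (Near-linear walks suffice).** *If $G$ and $H$ have at most $n$ nodes, the conclusion of Theorem 3 also holds for every $l\ge 8n+2n\lceil\log_2n\rceil^2$. Length $\Omega(n)$ is necessary in general.*

The proof (Appendix A.3) fixes a sparse spanning subgraph and identifies the graph by $O(n\log n)$ edge tests, each costing $O(\log n)$ steps.

## 5 Conclusions

The expressiveness theorem for RUM follows from one edge-covering walk and a comparison of edge counts. The Reconstruction Conjecture plays no part.

**Limitations.** *Sampling.* Like the theorem in [1], our results concern the exact expectation (3). The witness may have exponentially small probability. The cover-time analysis of [5] gives a guarantee for a single sampled walk, which ours does not. *Comparison with WL.* Theorem 3 shows that RUM with long walks is stronger than the WL test on connected graphs. We do not address the separate claim in [1] about walks of length $n+1$.

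**Future directions.** We do not know whether the factor $\log^2 n$ in Theorem 5 can be removed.

## Appendix A: Deferred proofs

### A.1 Proof of Theorem 3

Name the graphs so that $G$ has at least as many edges as $H$. Take an $l$-step walk $w$ that uses every edge of $G$. To build one, start from a single node. While some edge is unused, connectivity gives an unused edge $uv$ with $u$ on the walk; replace one visit to $u$ by $u,v,u$. This takes at most $2m$ steps, and the remaining steps are arbitrary.

No walk $w'$ of $H$ has the same record as $w$. Otherwise, by (2), the map $w_i\mapsto w'_i$ would be well defined, injective and label-preserving on the nodes of $G$. Every edge of $G$ is some $w_{i-1}w_i$, so the map would send the edges of $G$ to distinct edges of $H$. Since $H$ has no more edges than $G$, it would reach every edge of $H$, and hence every node. It would therefore be an isomorphism.

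If $h$ is the indicator of the record of $w$, then (3) gives

$$\Psi(G)\ge p(w)>0=\Psi(H).$$

Both sums are finite, so $\Psi(G)>\Psi(H)$ persists when this indicator is replaced by a close enough approximation from Assumption 1. ∎

### A.2 Proof of Corollary 3.1

For a record $r$, put $z_\lambda(r)=\sum_i\lambda^{l-i}(\mathbf X_{w_i},u_i)\in\mathbb R^{D+1}$. With $c=(a,b)$, we have $h(r)=e^{\langle c,z_\lambda(r)\rangle}$.

For distinct records $r,r'$ of equal length, $z_\lambda(r)-z_\lambda(r')$ is a nonzero vector-valued polynomial in $\lambda$. There are countably many such pairs. Hence, for all but countably many $\lambda$, the map $z_\lambda$ is injective on the records of each length. Fix such a $\lambda$.

The functions $c\mapsto e^{\langle c,z\rangle}$ for distinct $z$ are linearly independent. For graphs $G\not\cong H$ as in the statement, the witness of A.1 shows that $\mu_G\ne\mu_H$. Therefore

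$$\Psi(G)-\Psi(H)=\sum_r\bigl(\mu_G(r)-\mu_H(r)\bigr)e^{\langle c,z_\lambda(r)\rangle}$$

is a real-analytic function of $c$ that is not identically zero. So is $h(r)-h(r')$. Each of these countably many functions vanishes only on a null set, so almost every $c$ avoids all their zeros. Fubini's theorem completes the proof. ∎

### A.3 Proof of Theorem 5

As in A.1, it suffices to find a record on which $\mu_G$ and $\mu_H$ differ, and to approximate its indicator. If the graphs have different numbers of nodes, a walk around a spanning tree of the larger one, extended to $l$ steps, gives such a record. So we may assume that both have exactly $n$ nodes.

Put $k=\lceil\log_2n\rceil$. Let $\mathcal C$ be the set of labelled graphs on $\{1,\dots,n\}$ that are isomorphic to $G$ or to $H$. Then $|\mathcal C|\le2\cdot n!\le2^{nk}$. Subgraphs inherit labels throughout.

**A sparse subgraph.** Consider the connected spanning subgraphs of members of $\mathcal C$ that have no even cycle of length at most $2k$. Spanning trees qualify. Let $B$ be such a subgraph with the most edges.

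We claim that $B$ has fewer than $4n$ edges. Otherwise it has a bipartite subgraph with at least $2n$ edges. Repeatedly deleting nodes of degree at most two from that subgraph leaves a nonempty graph of minimum degree at least three, with no cycle of length at most $2k$. There, the non-backtracking $k$-step walks from a fixed node have distinct endpoints. But there are at least $3\cdot2^{k-1}>n$ of them, a contradiction.

**Few tests.** Let $\mathcal S$ be the set of members of $\mathcal C$ that contain $B$. Start with all of $\mathcal S$. While more than one graph remains, choose an edge that is present in some but not all of them, and keep the smaller of the two classes. This selects edges $e_1,\dots,e_t$ with $t\le nk$ and leaves one graph $K^*$.

Write $x_j(K)=1$ if $e_j$ is an edge of $K$, and $x_j(K)=0$ otherwise. Then $K^*$ is the only member of $\mathcal S$ with vector $x(K^*)$. By the maximality of $B$, each $e_j$ lies on an even cycle $C_j\subseteq B+e_j$ of length at most $2k$. Let $M_j\subseteq B$ be the perfect matching of $C_j$ that avoids $e_j$.

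**Walks of equal weight.** For $J\subseteq\{1,\dots,t\}$, form a multigraph from two copies of $B$, one copy of $C_j$ for each $j\in J$, and two copies of $M_j$ for each $j\notin J$. It is connected, its degrees are even and independent of $J$, and it has at most $8n+2kt\le l$ edges.

Let $w^J$ be an Euler circuit of this multigraph from node $1$, extended to $l$ steps by a fixed walk in $B$. Let $r_J$ be its record under the labels of $B$. All the $w^J$ have the same endpoints, and the number of visits to each node does not depend on $J$. By (1), the weight of $w^J$ in $K\in\mathcal S$ is therefore

$$c_K\prod_{j\in J}x_j(K),$$

with $c_K>0$ independent of $J$. Here a sequence that is not a walk of $K$ has weight zero.

**Isolating one graph.** Since $w^J$ visits all $n$ nodes, each walk of $G$ with record $r_J$ is the image of $w^J$ under a unique bijection $\{1,\dots,n\}\to V(G)$. Pulling $G$ back along this bijection gives a member of $\mathcal S$ in which $w^J$ is a walk. Conversely, each such member isomorphic to $G$ arises from exactly $|\operatorname{Aut}G|$ walks. The same holds for $H$, and no graph is isomorphic to both. Hence

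$$\mu_G(r_J)-\mu_H(r_J)=\sum_{K\in\mathcal S}\alpha_K\prod_{j\in J}x_j(K),$$

where $\alpha_K$ is $c_K|\operatorname{Aut}G|$ or $-c_K|\operatorname{Aut}H|$, and so is nonzero.

If the left side vanished for every $J$, then $\sum_K\alpha_KQ(x(K))=0$ for every multilinear polynomial $Q$. Taking $Q$ to be the indicator of the point $x(K^*)$ on $\{0,1\}^t$ would give $\alpha_{K^*}=0$, a contradiction.

**The lower bound.** Let $n\ge6$ and $d=\lfloor n/2\rfloor$. Mark two nodes of an $n$-cycle, at distance $d$ in $G$ and at distance $d-1$ in $H$. If $l<d-1$, no walk meets both marks. Fix a sequence of $l$ left and right steps and a position in the arc it sweeps. In either graph, exactly two of the $n$ starting nodes put a mark at that position. All walks have the same weight, so $\mu_G=\mu_H$, and $\Psi(G)=\Psi(H)$ for every $h$. ∎
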